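# Subpolynomial Distortion for Unlabeled Point Clouds via Stable Test Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation-invariant learning methods represent an unordered collection of $n$ points by a single vector, and would ideally preserve the optimal matching (2-Wasserstein) distance between collections. The best published guarantee for such a representation is distortion of order $n^2$, and the standard sorting-based representations cannot do better than $\sqrt n$. We show that no polynomial loss is necessary. In every ambient dimension, the space of $n$-point clouds embeds into Hilbert space with distortion $\exp(O(\sqrt{\log n\log\log n}))$. The proof uses one convex program to attach to each cloud a hierarchy of test functions that measures its distance to every other cloud. It then replaces these functions by random ones whose laws vary slowly with the cloud. Consequences include low-dimensional representations of data sets of clouds and one-bit sketches, both with approximation factor $n^{o(1)}$.

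## 1 Introduction

Point clouds arise as particle configurations, sampled shapes, bags of word embeddings, and neighborhoods in graph neural networks. In each case the order of the points carries no meaning. It is therefore natural to compare two clouds by the cost of the best matching between them. Most tools for clustering, search and regression expect vectors, so in practice each cloud is first passed through a permutation-invariant feature map.

How much of the matching geometry must such a map lose? This is a basic instance of the problem studied in bilipschitz invariant theory [6, 8]. Sorting one-dimensional projections gives finite distortion, an idea that goes back to Almgren [2] and was developed for machine learning in [5]. Distortion of order $n^2$ was obtained in the plane in [9], and in all dimensions by Dym, Wellershoff, Tsoukanis, Levy and Balan [11]. The latter authors also prove that these sorting maps have distortion $\Omega(\sqrt n)$. The general bounds for max filter banks are polynomial in the order of the group, here $n!$ [16].

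For arbitrary feature maps, the work of Andoni, Naor and Neiman [4] implies that the distortion is unbounded in $n$ once the dimension is at least three; see [6, Section 3.6]. These results leave open whether the optimal distortion grows like a power of $n$. The corresponding problem for linear matching costs is far better understood, with polylogarithmic embeddings into $\ell_1$ on bounded grids [3, 10, 15].

We prove that the optimal distortion is $n^{o(1)}$, uniformly in the dimension (Theorem 3). For linear costs, one can integrate every cloud against a fixed family of test functions. For quadratic costs, the useful test functions must be nearly flat where the cloud has mass, so they depend on the cloud. This is the main difficulty, because a slight change in a test function can greatly change its integral. We replace each test function by a random, essentially unbiased version whose *law* is Lipschitz in the cloud. Nearby clouds are then mostly tested against identical functions.

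Several ingredients have precedents.

- Our recursion has few levels, loses a polylogarithmic factor at each, and pays for the gap between levels only once. This accounting is that of Ostrovsky and Rabani [17] for edit distance.
- Our hierarchy of metrics is a smooth relative of expander hierarchies and their length-constrained versions [12, 13].
- Our multiscale expansion of Lipschitz functions is of the kind used for linear transport costs [15, 19].
- Stability through strong convexity is classical in learning theory [7], and square roots of densities were used to embed flat tori in [1].

**Note:** Throughout, $n$ is sufficiently large and $C$ denotes an absolute constant that may change from line to line. We write $a\lesssim b$ if $a\le(\log n)^Cb$. The oscillation of a function is $\operatorname{osc}\theta=\max\theta-\min\theta$, and $\operatorname{clip}(t)=\min\{1,\max\{0,t\}\}$.

## 2 Background and Definitions

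### 2.1 Unlabeled clouds and distortion

**Definition 1.** Let $\mathcal C_{n,d}$ be the set of multisets of $n$ points in $\mathbb R^d$, with the metric
$$W(X,Y)=\min_{\sigma}\Big(\sum_{i=1}^n|x_i-y_{\sigma(i)}|^2\Big)^{1/2},$$
where $\sigma$ ranges over permutations. This is $\sqrt n$ times the 2-Wasserstein distance between the empirical measures.

**Definition 2.** A map $F$ from a set of clouds to a Hilbert space has *distortion at most $D$* if, after rescaling, $W(X,Y)/D\le\|F(X)-F(Y)\|\le W(X,Y)$ for all $X,Y$.

A metric space embeds with distortion at most $D$ whenever all of its finite subsets do; see [8, Proposition 31]. We also use Kirszbraun's theorem: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

### 2.2 Hellinger distance, the Huber function and proximal maps

For finite measures, let $d_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. The metric $d_H$ does not increase when a common Markov kernel is applied, and $d_H(\sum P_i,\sum Q_i)^2\le\sum d_H(P_i,Q_i)^2$. The laws of two Poisson processes with intensities $\Pi,\Pi'$ are at squared distance
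$$2-2e^{-d_H(\Pi,\Pi')^2/2}\le d_H(\Pi,\Pi')^2.\tag{1}$$

For a path of positive vectors $r$, its Fisher information is $\mathfrak F(r)=\sum_\omega\dot r(\omega)^2/r(\omega)$. Merging coordinates by summation does not increase $\mathfrak F$. If each $\omega$ carries a Gaussian mark with law $\mathcal N(\zeta(\omega),1)$, the resulting path of measures has squared Hellinger speed
$$\tfrac14\Big(\mathfrak F(r)+\sum_\omega r(\omega)\dot\zeta(\omega)^2\Big).\tag{2}$$

The Huber function $H(t)=\min_{a+b=t}(a^2+2|b|)$ equals $t^2$ on $[-1,1]$ and $2|t|-1$ elsewhere. It is convex, and for $0<\varepsilon\le1$,
$$H(a+b)\le2H(a)+2H(b),\qquad H(\lambda t)\le(1+\lambda^2)H(t),\qquad |t|\le\varepsilon+H(t)/\varepsilon.\tag{3}$$

For a finite convex function $f$, the proximal map $P(x)=\arg\min_z\{f(z)+\frac12|x-z|^2\}$ satisfies
$$|Px-Py|^2+|(x-Px)-(y-Py)|^2\le|x-y|^2.\tag{4}$$
Equivalently, $2P-I$ is 1-Lipschitz. The minimum value, called the Moreau envelope of $f$, has gradient $I-P$ [18].

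## 3 Distortion and stable test functions

Our main result is the following.

**Theorem 3.** *There are absolute constants $C,n_0$ such that, for all $n\ge n_0$ and all $d\ge1$, the space $\mathcal C_{n,d}$ embeds into a Hilbert space with distortion at most*
$$D_n=\exp\big(C\sqrt{\log n\,\log\log n}\big).$$

No bound on the diameter of the clouds or on the separation of their points is assumed. This section describes the embedding. All proofs are in Appendix A.

### 3.1 Reduction to a grid

Fix
$$m=\lceil10\log n\rceil,\qquad \Delta=n^{10},\qquad V=(\mathbb Z/\Delta\mathbb Z)^m,\qquad N=|V|,$$
$$\ell=\lceil100\log_2N\rceil,\qquad K=e^{\sqrt{\log n\log\log n}},\qquad J=\lceil100\log n/\log K\rceil.$$
Then $J\le\ell\lesssim1$, $K^J=n^{O(1)}$ and $(\log n)^{O(J)}=K^{O(1)}$. Moreover, $K$ exceeds every fixed power of $\log n$, and $N$ exceeds every fixed power of $n$.

Give $V$ the Euclidean torus distance $|x-y|$. A *grid cloud* consists of $n$ points of $V$ within distance $\Delta/10$ of the origin. Distances between such points are Euclidean, and distinct grid clouds have $W\ge1$. We identify a cloud with its counting measure and write $\langle\theta,X\rangle=\sum_i\theta(x_i)$.

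**Theorem 4.** *The grid clouds embed into a Hilbert space with distortion $K^{O(1)}$.*

Section A.6 deduces Theorem 3 from Theorem 4 at the cost of a constant factor.

### 3.2 Prices and smoothing

Let $s_k=2^k$, and let $k_*<\ell$ be the least integer with $s_{k_*}\ge16\ell^4\sqrt m\Delta$. For $0\le k<k_*$, take independent symmetric steps $Z_k\in V$ as follows. If $s_k\ge\sqrt m\Delta$, then $Z_k$ is uniform. Otherwise its law is proportional to $e^{-|z|/s_k}\mathbf 1\{|z|\le\ell s_k\}$.

The walk from $x$ is $u_k=x+Z_0+\dots+Z_{k-1}$. It satisfies $|u_k-x|\le\ell s_k$, and we write $p_k(x,u)=\mathbb P_x(u_k=u)$.

**Definition 5.** A *site* is a pair $q=(k,u)$ with $0\le k\le k_*$ and $u\in V$. Its scale is $s_q=s_k$. For a nonnegative measure $X$ of mass $n$ on $V$, the test function and the *price* of $q$ are
$$e_q(x)=s_k^2p_k(x,u),\qquad c_X(q)=\langle e_q,X+N^{-10}\mathbf 1\rangle,$$
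where $\mathbf 1$ is counting measure on $V$. We write $c=c_X$ when $X$ is clear.

For a function $g$ on sites, put
$$\Gamma_g(k,u)=\sum_{l>k}s_l\,\mathbb E[g(l,u_l)\mid u_k=u],\qquad\gamma_g(x)=\Gamma_g(0,x).$$
We think of $\gamma_g(x)$ as the slope that a test function is allowed at $x$, bought at total cost $\sum_qc(q)g(q)^2$. For $0\le g\le1$, define
$$\alpha_g(q)=\operatorname{clip}\Big(\frac{\Gamma_g(q)}{\ell^4s_q}-1\Big),\qquad\beta_g(q)=\frac{\Gamma_g(q)}{\Gamma_g(q)+s_q},\qquad\mu_g(u)=\sum_kc(k,u)\beta_g(k,u)^2,$$
$$S_g\theta(x)=\theta(x)-\sum_{k<k_*}\mathbb E_x\big[\alpha_g(k,u_k)\big(\theta(u_k)-\theta(u_{k+1})\big)\big].$$
The operator $S_g$ smooths $\theta$ near $x$ at a scale of about $\gamma_g(x)/\ell^4$. If $g\equiv1$, then $\alpha_g=1$ up to and including the first uniform step, so $S_g\theta$ is constant.

### 3.3 A hierarchy of metrics

Let $\mathcal H=\{2^i:|i|\le\ell\}$ and $T=\ell^6$. For a metric $\rho$ on $V$ and $h,h'\in\mathcal H$, define
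$$L_{x,h}=\log\sum_ze^{-\rho(x,z)/h},\qquad\pi_h(x,z)=e^{-\rho(x,z)/h-L_{x,h}},$$
$$L_{x,h,h'}=\log\sum_{y,z}\exp\Big(-\frac{\rho(x,y)}{h'}-\frac{\rho(x,z)}h+\frac{\rho(x,z)-\rho(y,z)}{Th'}\Big),$$
$$\Psi_x(\rho)=\sum_h(1+L_{x,h})^2+\sum_{h,h'}(1+L_{x,h,h'})^2.$$
The first sum is small when $\rho$ separates $x$ from other points. The second provides curvature in differences of distances. We write $\mathcal D_x$ for the Hessian form of $\Psi_x$ in a direction $\dot\rho$.

**Definition 6.** Put $g^0\equiv1$. A *hierarchy* is a list $\xi=(g^j,\rho^j)_{j=1}^J$ of functions on sites and metrics on $V$ such that $\rho^1\ge\dots\ge\rho^J$ and
$$g^{j-1}/K\le g^j\le g^{j-1},\qquad1\le\rho^j(x,y)\le|x-y|\big(\gamma_{g^j}(x)+|x-y|\big)\quad(x\ne y).\tag{5}$$
We write $\Gamma^j,\gamma^j,\alpha^j,\beta^j,\mu^j,S_j$ for the objects built from $g^j$, and $\mathcal D_x^j$ for the Hessian form at $\rho^j$. The *hierarchy of $X$* is the minimizer of
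$$\mathcal E_X(\xi)=\sum_{j=1}^J\sum_qc(q)g^j(q)^2+\frac1K\sum_{j=0}^{J-1}\sum_x\mu^j(x)\Psi_x(\rho^{j+1}).$$

The hierarchies form a nonempty compact convex set that does not depend on $X$. Directly from the definitions, $\rho^j\le n^{O(1)}$, $\mu^j(V)\le n^{O(1)}$, and
$$N^{-11}\le\mu^{j+1}\le\mu^j\le K^2\mu^{j+1}.\tag{6}$$

To compare two clouds, we follow the hierarchy along $X_t=(1-t)X+tY$. Dots denote derivatives in $t$, and statements about them hold for almost every $t$.

**Proposition 7.** *The hierarchy of $X$ is unique, and it satisfies $\mu^J(V)\le1$. The hierarchy of $X_t$ is Lipschitz in $t$, and*
$$\sum_{j=1}^J\sum_qc(q)\dot g^j(q)^2+\frac1K\sum_{j=0}^{J-1}\sum_x\mu^j(x)\mathcal D_x^{j+1}\lesssim\mathfrak F(c),\qquad\mathfrak F(\mu^j)\lesssim\mathfrak F(c).$$

We now attach weighted test functions to the hierarchy. The *labels of level $0$* are the sites, with functions $e_q$ and weights $w_q=c(q)$. A *label of level $j\ge1$* is a triple $b=(h,y,y')$ with $h,2h\in\mathcal H$ and $y,y'\in V$. Labels of different levels are regarded as distinct. Using the kernels of $\rho^j$, set
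$$\chi_b(x)=\pi_h(x,y)\pi_{2h}(x,y'),\qquad\theta_b=h\chi_b,\qquad e_b=S_j\theta_b,\qquad w_b=\sum_x\mu^j(x)\chi_b(x).$$
At each level $\sum_b\chi_b(x)=2\ell$.

The next proposition expands a function smoothed at level $j+1$ in the test functions of levels $0$ and $j$.

**Proposition 8.** *For $0\le j<J$, there is a finite set $\Omega_j$ of records. Each record $\omega$ specifies a label $a(\omega)$ of level $0$ or $j$ and two points $x_\omega,x'_\omega\in V$, none of which depend on $X$. There are also numbers $M(\omega)>0$ and $\kappa(\omega)$, depending on $X$, with the following properties.*

*i. For every $\theta:V\to\mathbb R$, up to an additive constant and a uniform error $N^{-50}\operatorname{osc}\theta$,*
$$S_{j+1}\theta=\sum_\omega M(\omega)\kappa(\omega)\big(\theta(x_\omega)-\theta(x'_\omega)\big)\frac{e_{a(\omega)}}{w_{a(\omega)}}.$$

*ii. $\sum_{\omega:a(\omega)=a}M(\omega)\le w_a$. The images of $M$ under $\omega\mapsto x_\omega$ and $\omega\mapsto x'_\omega$ are $\lesssim\mu^j$ pointwise.*

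*iii. $|\kappa(\omega)|\,\rho^{j+1}(x_\omega,x'_\omega)\lesssim1$.*

*iv. Along $X_t$, $\ \mathfrak F(M)+\sum_\omega M(\omega)\dot\kappa(\omega)^2\rho^{j+1}(x_\omega,x'_\omega)^2\lesssim K\mathfrak F(c)$.*

The test functions of $X$ measure its distance to every other cloud. For grid clouds $X,Y$, use the hierarchy of $X$ to define
$$I_j=\sum_{a\text{ of level }j}w_aH\Big(\frac{\langle e_a,X-Y\rangle}{w_a}\Big),\qquad\eta^2=\sum_q\big(\sqrt{c_X(q)}-\sqrt{c_Y(q)}\big)^2.$$

**Proposition 9.** *Let $W=W(X,Y)$.*

*i. $I_0\lesssim\eta^2\lesssim W^2$, and $I_j\lesssim W^2$ for every $j$.*

*ii. $W^2\lesssim K\sum_{j=0}^JI_j$.*

### 3.4 Randomizing the test functions

Proposition 9 does not yet give an embedding, since $X$ and $Y$ use different test functions. We therefore define a random function $\vartheta_a:V\to\mathbb R$ for each label, by induction on the level.

At level $0$, let $\vartheta_q=(1+G)e_q/w_q$ with $G$ standard normal. For $b$ of level $j+1$ and $\omega\in\Omega_j$, put
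$$r_b(\omega)=M(\omega)\big(\chi_b(x_\omega)+\chi_b(x'_\omega)\big),\qquad\zeta_b(\omega)=\kappa(\omega)\frac{\theta_b(x_\omega)-\theta_b(x'_\omega)}{\chi_b(x_\omega)+\chi_b(x'_\omega)}.$$
Draw each record $\omega$ an independent Poisson number of times, with mean $r_b(\omega)/w_b$. For each draw, take an independent $\lambda\sim\mathcal N(\zeta_b(\omega),1)$ and an independent copy of $\vartheta_{a(\omega)}$. Let $\vartheta_b$ be the sum of $\lambda\vartheta_{a(\omega)}$ over all draws.

Let $P_a^X$ be the law of $\vartheta_a$, and let $Q^X=\sum_bw_b\,\delta_b\otimes P_b^X$, summed over all labels of levels $1,\dots,J$. Let $Q$ be the sum of $Q^X$ over the finitely many grid clouds. Finally, let $\Xi$ be a feature map of the Gaussian kernel on $\mathbb R$, so that $\langle\Xi(s),\Xi(t)\rangle=e^{-(s-t)^2}$. The embedding in Theorem 4 is
$$F(X)=\sqrt{c_X}\ \oplus\ \Big[(b,\vartheta)\mapsto\sqrt{\tfrac{dQ^X}{dQ}(b,\vartheta)}\;\Xi\big(\langle\vartheta,X\rangle\big)\Big],\tag{7}$$
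where the second component lies in the vector-valued space $L^2(Q)$.

## 4 Consequences for learning with point clouds

**Corollary 10.** *Let $n\ge n_0$ and $d\ge1$.*

*i. Any $M\ge2$ clouds in $\mathcal C_{n,d}$ can be represented in $\mathbb R^{O(\log M)}$ with distortion $2D_n$.*

*ii. For every $r>0$, there is a random map $f:\mathcal C_{n,d}\to\{0,1\}$ such that $\mathbb P(f(X)\ne f(Y))$ is at most $0.1$ when $W(X,Y)\le r$, and at least $0.4$ when $W(X,Y)\ge CD_nr$.*

Part i follows from Theorem 3 and the Johnson–Lindenstrauss lemma.

For part ii, let $F$ be the 1-Lipschitz embedding of Theorem 3, let $G$ be an isonormal Gaussian process on its target, and let $U$ be uniform on $[0,1]$. Take $f(X)=\lfloor G(F(X))/(10r)+U\rfloor\bmod2$. The disagreement probability is the expected distance to $2\mathbb Z$ of a centered Gaussian with standard deviation $\|F(X)-F(Y)\|/(10r)$. It is at most that standard deviation, and it tends to $1/2$ as the standard deviation grows.

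Together with the $\Omega(\sqrt n)$ bound of [11], Theorem 3 also shows that sorting-based representations are polynomially suboptimal.

## 5 Discussion and future work

The optimal Euclidean distortion of $n$-point clouds is $n^{o(1)}$. It is unbounded for $d\ge3$ by [4], and we have not determined its precise order.

Our theorem concerns the existence of a feature map. The convex program has quasipolynomial size, and the passage from the grid to all clouds uses extension and compactness arguments. We do not claim a polynomial-time encoder, and finding one with subpolynomial distortion is a natural next problem.

## A Proofs and supporting results

### A.1 The walk and the kernels

**Lemma 11.**

*i. If $k\ge1$ and $|x-y|\le s_k$, then $|p_k(x,u)-p_k(y,u)|\le C|x-y|\,p_k(x,u)/s_k+C2^{-\ell}$.*

*ii. If $0\le g\le1$, then $\gamma_g$ is $C\ell$-Lipschitz, and $|\Gamma_g(k,u)-\gamma_g(x)|\le\ell^3s_k$ whenever $|u-x|\le\ell s_k$.*

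*iii. For every real-valued $g$ and $p\in\{1,2\}$, $\ \sum_qc(q)|\Gamma_g(q)/s_q|^p\lesssim\sum_qc(q)|g(q)|^p$.*

*Proof.* Compare the mass function of $Z_{k-1}$ at two points at distance $t\le s_k$. If both lie in its support, the ratio is at most $e^{2t/s_k}$. Otherwise both values are at most $e^{2-\ell}$. Convolving with the other steps gives i. The same bound, at scale $s_l$, holds for the transition from time $k$ to any time $l>k$.

Consequently each summand of $\Gamma_g(k,\cdot)$ is $C$-Lipschitz. Indeed, use the preceding bound if $1\le t\le s_l$, and the trivial bound $s_l$ if $t>s_l$. Since $0\le\gamma_g(x)-\mathbb E_x\Gamma_g(k,u_k)\le2s_k$ and $|u-u_k|\le2\ell s_k$, part ii follows.

For iii, let $\bar X=X+N^{-10}\mathbf 1$. By Jensen's inequality, the sites of scale $s_k$ contribute at most
$$\ell\sum_x\bar X(x)\sum_{l>k}s_k^{2-p}s_l^p\,\mathbb E_x|g(l,u_l)|^p\le\ell\sum_qc(q)|g(q)|^p.\qquad\square$$

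We repeatedly use two elementary facts about the kernels of a metric $\rho$:
$$\pi_h(x,z)\le e^{2\rho(x,x')/h}\pi_h(x',z),\qquad\pi_h\big(x,\{z:\rho(x,z)>th\}\big)\le Ne^{-t}.\tag{8}$$
Let $\nu_{x,h,h'}$ be the probability distribution on pairs $(y,z)$ proportional to the summands in $L_{x,h,h'}$. The last term of the exponent has absolute value at most $\rho(x,y)/(Th')$. By the tail bound in (8), it changes the normalizing constant by at most a factor $2$. Therefore
$$\tfrac12e^{-\rho(x,y)/(Th')}\le\frac{\nu_{x,h,h'}(y,z)}{\pi_{h'}(x,y)\pi_h(x,z)}\le2e^{\rho(x,y)/(Th')}.\tag{9}$$

**Lemma 12.** *Let $\rho$ be a metric with $1\le\rho\le N$ off the diagonal, and let dots denote derivatives in a direction $\dot\rho$.*

*i. $\Psi_x\lesssim1$, $\ \dot\Psi_x^2\lesssim\mathcal D_x$, and $\sum_z\pi_h(x,z)\dot\rho(x,z)^2\le h^2\mathcal D_x$. In particular, $\mathfrak F(\pi_h(x,\cdot))\le\mathcal D_x$ and $\mathfrak F((\chi_b(x))_b)\lesssim\mathcal D_x$.*

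*ii. The ratio $\sigma_b=\dfrac{\theta_b(x)-\theta_b(x')}{\chi_b(x)+\chi_b(x')}$ satisfies $|\sigma_b|\le2\rho(x,x')$ and*
$$\sum_b\big(\chi_b(x)+\chi_b(x')\big)\dot\sigma_b^2\lesssim\rho(x,x')^2(\mathcal D_x+\mathcal D_{x'}).$$

*Proof.* Each $L$ has the form $\log\sum e^v$, where the exponents $v$ are linear in $\rho$, are nonpositive, and include $0$. Hence $0\le L\le2\log N$. With expectations under the associated Gibbs distribution, $(1+L)^2$ has first derivative $2(1+L)\mathbb E\dot v$ and Hessian form
$$2(\mathbb E\dot v)^2+2(1+L)\operatorname{Var}\dot v\ge2\mathbb E\dot v^2.\tag{10}$$
This gives i.

For ii, assume $x\ne x'$ and let $\Lambda_b=\log(\chi_b(x)/\chi_b(x'))$. Then $\sigma_b=h\tanh(\Lambda_b/2)$, and $|\Lambda_b|\le3\rho(x,x')/h$ by (8). This proves the first bound. Differentiating gives
$$\big(\chi_b(x)+\chi_b(x')\big)\dot\sigma_b^2\le h^2\min\{\chi_b(x),\chi_b(x')\}\dot\Lambda_b^2.$$
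Choose $h'\in\mathcal H$ with $\rho(x,x')\le h'<2\rho(x,x')$. The labels with $h<h'$ are handled by part i.

For $h\ge h'$, draw $z\sim\pi_h(x,\cdot)$. Independently draw $y\sim\pi_{h'}(x,\cdot)$, conditioned on $\rho(x,y)\le\ell h'$. By (8) and (9), for both $o=x$ and $o=x'$, the law of $(y,z)$ is bounded by $C\nu_{o,h,h'}$ and by $C\pi_{h'}(o,\cdot)\otimes\pi_h(o,\cdot)$. Apply (10) to $L_{o,h,h'}$, and use part i for the first two terms of its exponent. This gives
$$\mathbb E\big(\dot\rho(o,z)-\dot\rho(y,z)\big)^2\le CT^2h'^2\mathcal D_o.$$
It follows that $\mathbb E(\dot\rho(x,z)-\dot\rho(x',z))^2\lesssim h'^2(\mathcal D_x+\mathcal D_{x'})$.

Write $\mathbb E_o$ for expectation under $\pi_h(o,\cdot)$. The derivative of $h\log(\pi_h(x,z)/\pi_h(x',z))$ is
$$\dot\rho(x',z)-\dot\rho(x,z)+\mathbb E_x[\dot\rho(x,\cdot)-\dot\rho(x',\cdot)]+(\mathbb E_x-\mathbb E_{x'})\dot\rho(x',\cdot).$$
By (8) and part i, the last term has absolute value at most $C(h'/h)\mathbb E_{x'}|\dot\rho(x',\cdot)|\le Ch'\sqrt{\mathcal D_{x'}}$. So the whole expression has second moment $\lesssim h'^2(\mathcal D_x+\mathcal D_{x'})$. Apply this to the two factors of $\chi_b$ and sum over $h$. $\square$

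### A.2 Proof of Proposition 7

Consider one summand $\beta^2\Psi$ of the objective, in an arbitrary direction. The function $t/(1+t)$ has bounded first and second derivatives on $[0,\infty)$, and $\Gamma_g$ is linear in $g$. Lemma 12.i therefore shows that the Hessian form of $\beta^2\Psi$ is at least
$$\beta^2\mathcal D-4\beta|\dot\beta\dot\Psi|-C\Psi(\dot\Gamma/s_q)^2\ge\tfrac12\beta^2\mathcal D-(\log n)^C(\dot\Gamma/s_q)^2.$$
Sum with weights $c(q)/K$ and apply Lemma 11.iii. Since $K$ exceeds every fixed power of $\log n$, the negative terms are absorbed by the first part of the objective:
$$\nabla^2\mathcal E_X[\dot\xi,\dot\xi]\ge\mathcal R^2:=\sum_{j,q}c(q)\dot g^j(q)^2+\frac1{2K}\sum_{j,x}\mu^j(x)\mathcal D^{j+1}_x.$$
This form is positive definite by Lemma 12.i. Thus the minimizer is unique. By compactness and smoothness, the minimizer $\xi_t$ for $X_t$ is Lipschitz in $t$.

The optimality conditions at $t$ and $t'$ give
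$$\langle\nabla\mathcal E_{X_t}(\xi_t)-\nabla\mathcal E_{X_{t'}}(\xi_{t'}),\,\xi_t-\xi_{t'}\rangle\le0.$$
Divide by $(t-t')^2$ and let $t'\to t$. Because the objective is linear in $c$, we obtain
$$\mathcal R^2\le\sum_{j,q}|\dot c(q)|\Big(2|\dot g^j(q)|+K^{-1}\big(2|\dot\beta^j(q)|\Psi+\beta^j(q)^2|\dot\Psi|\big)\Big)\lesssim\sqrt{\mathfrak F(c)}\,\mathcal R.$$
Here $\Psi=\Psi_u(\rho^{j+1})$ for $q=(k,u)$, and the last step uses Cauchy–Schwarz with Lemmas 11.iii and 12.i. Hence $\mathcal R^2\lesssim\mathfrak F(c)$. Also,
$$\mathfrak F(\mu^j)\le2\mathfrak F(c)+8\sum_qc(q)\dot\beta^j(q)^2\lesssim\mathfrak F(c).$$

It remains to bound $\mu^J(V)$. Let $E_j=\sum_qc(q)g^j(q)^2$, so that $\mu^j(V)\lesssim E_j$ by Lemma 11.iii. Compare the minimizer with the hierarchy that agrees with it through level $j$ and, for $i>j$, has $g^i=K^{j-i}g^j$ and $\rho^i=1$ off the diagonal. Cancelling the common terms gives $E_{j+1}\lesssim E_j/K$, and hence $E_{j+1}\le E_j/\sqrt K$. Since $E_0\le n^{22}$ and $K^{J/2}\ge n^{50}$, we get $\mu^J(V)\le1$. $\square$

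### A.3 Proof of Proposition 8

Write $S_{j+1}\theta=S_j\theta+(S_{j+1}-S_j)\theta$. We use one kind of record for each term.

**Records of the first kind.** None are needed for $j=0$, since $S_0\theta$ is constant. For $j\ge1$, write $\rho=\rho^j$ and $\mu=\mu^j$, and define
$$\bar\pi_h(y,x)=\frac{\mu(x)\pi_h(x,y)}{\sum_v\mu(v)\pi_h(v,y)}.$$
A record is $\omega=(b,v,x,x')$, where $b=(h,y,y')$ has level $j$ and $v,x,x'\in V$. Set $a(\omega)=b$, $x_\omega=x$, $x'_\omega=x'$, and
$$M(\omega)=\mu(v)\chi_b(v)\bar\pi_h(y,x)\bar\pi_{2h}(y',x'),\qquad\kappa(\omega)=\frac1h\operatorname{clip}\Big(2-\frac{\operatorname{len}(\omega)}{8\ell h}\Big),$$
where $\operatorname{len}(\omega)=\rho(x,y)+\rho(v,y)+\rho(v,y')+\rho(x',y')$.

The records with label $b$ have total mass $w_b$. For fixed $h$, both $(v,y)$ and $(x,y)$ have marginal $\mu\pi_h$, and both $(v,y')$ and $(x',y')$ have marginal $\mu\pi_{2h}$. This proves ii. The cutoff gives the following stronger form of iii:
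$$|\kappa(\omega)|\,\rho^j(x_\omega,x'_\omega)\le16\ell.\tag{11}$$

For iv, Proposition 7, Lemma 12.i and $\mu^j\le\mu^{j-1}$ show that the measure $\mu(x)\pi_h(x,y)$ has Fisher information $\lesssim K\mathfrak F(c)$. So does its second marginal. Expanding $\dot M/M$ over the factors of $M$ then gives $\mathfrak F(M)\lesssim K\mathfrak F(c)$. Next, $|\dot\kappa|\rho^{j+1}(x,x')$ is at most $C/h$ times the absolute derivative of $\operatorname{len}(\omega)$. The four terms of that derivative are bounded in $L^2(M)$ by the same results.

For i, consider the Markov operators $A_h=\pi_h\bar\pi_h$. If $\kappa$ is replaced by $1/h$, then the records of scale $h$ satisfy the identity
$$\sum_\omega M(\omega)\frac{\theta(x)-\theta(x')}h\,\frac{\theta_b}{w_b}=A_h\theta-A_{2h}\theta.$$
The sum over $h$ telescopes. Since $1\le\rho\le n^{O(1)}$ off the diagonal, $A_h\theta$ equals $\theta$ at the smallest scale and is constant at the largest, each up to error $N^{-80}\operatorname{osc}\theta$.

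By (8), the records with $\operatorname{len}(\omega)>8\ell h$ have total mass at most $N^{-95}$. By (6), $\chi_b/w_b\le N^{11}$. Restoring the cutoff therefore costs at most another $N^{-80}\operatorname{osc}\theta$. Finally apply $S_j$, which preserves constants and has norm at most $2\ell+1$ in the supremum norm. This gives the expansion of $S_j\theta$.

**Records of the second kind.** A record is $\omega=(q,v)$, where $q=(k,u)$, $k\le k_*-2$ and $\mathbb P(Z_k=v-u)>0$. The functions $\alpha^j$ vanish at all larger scales. Set $a(\omega)=q$, $x_\omega=u$, $x'_\omega=v$, and
$$M(\omega)=c(q)\,\mathbb P(Z_k=v-u)\,\beta^j(k,u)^2\beta^j(k+1,v)^2,\qquad\kappa(\omega)=\frac{\alpha^j(q)-\alpha^{j+1}(q)}{s_k^2\,\beta^j(k,u)^2\beta^j(k+1,v)^2}.$$
By the definition of $S_j$, these records expand $(S_{j+1}-S_j)\theta$ exactly. Part ii follows from $\beta^j\le1$ and
$$\sum_uc(k,u)\mathbb P(Z_k=v-u)=c(k+1,v)/4.\tag{12}$$

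Suppose $\kappa(\omega)\ne0$. Since $\alpha^j\ge\alpha^{j+1}$, we have $\Gamma^j(q)>\ell^4s_k$ and $\Gamma^{j+1}(q)<2\ell^4s_k$. Lemma 11.ii and (5) then give
$$\beta^j(k,u),\ \beta^j(k+1,v)\ge\tfrac12,\qquad\rho^{j+1}(u,v)\lesssim s_k^2.\tag{13}$$
This proves iii.

The bound $\mathfrak F(M)\lesssim\mathfrak F(c)$ follows from (12), just as for $\mathfrak F(\mu^j)$. The derivative $\dot\kappa$ vanishes almost everywhere on $\{\kappa=0\}$. Elsewhere, (13) gives
$$|\dot\kappa|\rho^{j+1}(u,v)\lesssim\big(|\dot\Gamma^j(k,u)|+|\dot\Gamma^{j+1}(k,u)|+|\dot\Gamma^j(k+1,v)|\big)/s_k.$$
Now (12), Lemma 11.iii and Proposition 7 give iv. $\square$

Both kinds of record can also be defined for $j=J$, with $\alpha^{J+1}=0$ and $S_{J+1}$ the identity. The two expansions, part ii, (11), and the bounds on $\beta^j$ in (13) remain valid.

### A.4 Proof of Proposition 9

Assume $X\ne Y$. Order the points optimally and put $t_i=|x_i-y_i|$, so that $\sum_it_i^2=W^2\ge1$.

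*Proof of part i.* For $c,c'>0$, separating the cases $c'\le2c$ and $c'>2c$ gives $cH(1-c'/c)\le C(\sqrt c-\sqrt{c'})^2$. Hence $I_0\le C\eta^2$.

By subadditivity,
$$\eta^2\le\sum_{i,k}s_k^2\,d_H\big(p_k(x_i,\cdot),p_k(y_i,\cdot)\big)^2.$$
Each summand is at most $Ct_i^2$. This is trivial for $s_k\le t_i$, and it follows from Lemma 11.i for $1\le t_i<s_k$. Thus $\eta^2\lesssim W^2$.

Now fix $j\ge1$ and drop it from the notation. We bound $e_b(x)-e_b(y)$ for a matched pair with $t=|x-y|\ge1$. By (5) and Lemma 12.ii, any $u,v$ within distance $r$ of a point $o$ satisfy
$$|\theta_b(u)-\theta_b(v)|\le4r\big(\gamma(o)+r\big)\big(\chi_b(u)+\chi_b(v)\big).\tag{14}$$

*Case 1: $\gamma(x)\le12\ell^4t$.* By Lemma 11.ii, $\gamma(y)\lesssim t$, and the walks from $x$ and $y$ have $\alpha(k,u_k)=0$ unless $s_k\lesssim t$. Hence (14) gives
$$\sum_b|e_b(x)-e_b(y)|\lesssim t^2.$$

*Case 2: $\gamma(x)>12\ell^4t$.* Let $k$ be largest with $3\ell^4s_k\le\gamma(x)$. Then $s_k>2t$ and $k+3<k_*$. By Lemma 11.ii, both walks have $\alpha(l,u_l)=1$ for $l\le k$ and $\alpha(l,u_l)=0$ for $l\ge k+3$. For $o\in\{x,y\}$, the definition of $S$ therefore telescopes to
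$$e_b(o)=\mathbb E_o\Big[\theta_b(u_k)-\sum_{l=k}^{k+2}\alpha(l,u_l)\big(\theta_b(u_l)-\theta_b(u_{l+1})\big)\Big].$$
Subtract the constant $\mathbb E_x\theta_b(u_k)$ inside both expectations, and condition on $u_k$. Lemma 11.i and (14) give
$$|e_b(x)-e_b(y)|\lesssim t\,s_k\sum_{l=k}^{k+3}\mathbb E_x\chi_b(u_l)+N^{-90}.$$

For the $i$th pair in Case 2, denote this $s_k$ by $s^{(i)}$ and the sum of expectations by $v_{ib}$. Lemma 11.ii gives $\beta(l,u_l)\ge1/2$ for $k\le l\le k+3$. Hence $w_b\ge\frac14\sum_i(s^{(i)})^2v_{ib}$. By Cauchy–Schwarz,
$$\sum_b\frac1{w_b}\Big(\sum_it_is^{(i)}v_{ib}\Big)^2\le4\sum_{i,b}t_i^2v_{ib}\lesssim W^2.$$
Finally use $wH((a+a')/w)\le a^2/w+2|a'|$. Put the main terms of Case 2 in $a$ and all remaining terms in $a'$. This yields $I_j\lesssim W^2$. $\square$

For part ii, we show that a transport potential is Lipschitz for every metric in the hierarchy outside a set of small weight.

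**Lemma 13.** *There is a function $\phi$ on the continuous torus, with 1-Lipschitz gradient, such that $\langle\phi,X-Y\rangle\ge W^2/C$. Moreover, for $1\le j\le J$ there is $\phi_j:V\to\mathbb R$ with*
$$|\phi_j(x)-\phi_j(x')|\lesssim\rho^j(x,x'),\qquad\mu^{j-1}(\{\phi_j\ne\phi\})\lesssim KW^2.$$

*Proof.* **The potential.** The optimal matching is cyclically monotone, so there is a finite convex $f$ on $\mathbb R^m$ with $y_i\in\partial f(x_i)$ [18, Theorem 24.8]. Let $P$ be its proximal map and $\tilde f$ its Moreau envelope.

The function $|z|^2-\tilde f(2z)$ has the 2-Lipschitz gradient $(2P-I)(2z)$, which equals $x_i-y_i$ at $(x_i+y_i)/2$. By Taylor's theorem, its values at $x_i$ and $y_i$ differ by at least $t_i^2/2$. Its gradient at $x_i$ has norm at most $2t_i$.

Subtract its value at $0$, and multiply by a smooth radial cutoff that is $1$ up to radius $\Delta/5$ and $0$ beyond $\Delta/3$. On that ball the function is $O(\Delta^2)$ and its gradient is $O(\Delta)$, so the product has a $C$-Lipschitz gradient. Periodize and divide by a constant. This gives $\phi$, with $|\nabla\phi(x_i)|\le t_i$.

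Define
$$g_\phi(k,u)=\mathbf 1\{|\nabla\phi(u)|>2\ell s_k\},\qquad d_\phi(x,y)=\frac{|\phi(x)-\phi(y)|}{14\ell}.$$
The walk from $x_i$ has $g_\phi(k,u_k)=0$ once $\ell s_k\ge t_i$. The walk from any $x$ has $g_\phi(k,u_k)=1$ whenever $3\ell s_k<|\nabla\phi(x)|$, so $|\nabla\phi(x)|\le6\ell\max\{1,\gamma_{g_\phi}(x)\}$. Consequently
$$\sum_qc(q)g_\phi(q)\le CW^2,\qquad2d_\phi(x,y)\le|x-y|\big(\gamma_{g_\phi}(x)+|x-y|\big).\tag{15}$$

**A competing hierarchy.** For $a,b\ge0$, let
$$\Phi(a,b)=\max\{a,\ t_0(a^\ell+b^\ell)^{1/\ell}\},\qquad t_0=(1+2^{-\ell})^{-1/\ell}.$$
This is a monotone norm with $\max\{a,b/2\}\le\Phi(a,b)\le\max\{a,2b\}$. By (15), the list $(\max\{g^j,g_\phi\},\Phi(\rho^j,d_\phi))_j$ is a hierarchy.

Put $\mathrm{ex}=1-a/\Phi(a,b)$, with $\mathrm{ex}=0$ at the origin. The convex function $\Phi(a,b)-a$ has a subgradient whose entries have absolute value at most
$$\min\{1,\ 3(2^{-\ell}+\ell\,\mathrm{ex})\}.\tag{16}$$
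Indeed, take the zero subgradient if $\Phi=a$. Otherwise let $r=(a^\ell+b^\ell)^{1/\ell}$. The partial derivatives are $t_0(a/r)^{\ell-1}-1$ and $t_0(b/r)^{\ell-1}$. The bound follows from $a/r=t_0(1-\mathrm{ex})$, $\ b/r\ge1/3$, and $(b/r)^\ell=1-(a/r)^\ell\le2^{-\ell}+\ell\,\mathrm{ex}$.

**The first variation of $\Psi_x$.** Fix $\rho=\rho^j$. Let $\rho'=\Phi(\rho,d_\phi)$ and $\delta=\rho'-\rho\ge0$, and define
$$G_x^j=\sum_{h\in\mathcal H}\sum_z\pi_h(x,z)\,\delta(x,z)/h.$$
In the direction $\delta$, the first sum in $\Psi_x$ has derivative at most $-2G_x^j$.

Write $\mathrm{ex}(x,z)=\delta(x,z)/\rho'(x,z)$, with $\mathrm{ex}(x,x)=0$. We claim that, for every $h$,
$$\sum_z\pi_h(x,z)\,\mathrm{ex}(x,z)\le2e\,G_x^j.\tag{17}$$
If $\rho'(x,z)>h$, use $\mathrm{ex}\le\delta/h$. Otherwise, for $z\ne x$, take the least $h''\in\mathcal H$ with $h''\ge\rho'(x,z)$. Then $h''\le h$, $\ \pi_h(x,z)\le e\pi_{h''}(x,z)$, and $\mathrm{ex}\le2\delta/h''$. This proves (17).

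By convexity and the triangle inequalities for $\rho$ and $d_\phi$, the difference $\delta(x,z)-\delta(y,z)$ is at most (16), evaluated at $(x,z)$, times
$$\rho(x,y)+d_\phi(x,y)\le3\rho(x,y)+3\delta(x,y).$$
In the derivative of the exponent of $L_{x,h,h'}$, the contribution of $3\delta(x,y)$ is absorbed by $-\delta(x,y)/h'$. That derivative is therefore at most
$$\frac9T\big(2^{-\ell}+\ell\,\mathrm{ex}(x,z)\big)\frac{\rho(x,y)}{h'}.$$
By (8), (9) and (17), its expectation under $\nu_{x,h,h'}$ is at most $C\ell^2T^{-1}(2^{-\ell}+G^j_x)$. There are $O(\ell^2)$ pairs $(h,h')$, each with a factor $2(1+L)\le\ell$. Since $T=\ell^6$, the total derivative of $\Psi_x$ is at most $-G_x^j+2^{-\ell}$.

**Using optimality.** The derivative of $\mathcal E_X$ toward the competitor is nonnegative. Each $g^j$ changes by a function between $0$ and $g_\phi$. By Lemma 11.iii with $p=1$ and by (15), these changes contribute $\lesssim W^2$, including their effect on the weights $\mu^j$. Hence
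$$\sum_{j=1}^J\sum_x\mu^{j-1}(x)G_x^j\lesssim KW^2.$$

Call $x$ good at level $j$ if $G_x^j\le1$. The other points have $\mu^{j-1}$-measure $\lesssim KW^2$. For a good $x$, the bound $d_\phi\le2(\rho+\delta)$ and (8) give $\sum_z\pi_h(x,z)d_\phi(x,z)\lesssim h$ for every $h$.

For distinct good points $x,x'$, choose $\rho(x,x')\le h<2\rho(x,x')$. Average $d_\phi(x,x')\le d_\phi(x,z)+d_\phi(x',z)$ over $\pi_h(x,\cdot)\le e^2\pi_h(x',\cdot)$. This gives $|\phi(x)-\phi(x')|\lesssim\rho(x,x')$. Let $\phi_j$ extend $\phi$ from the good points to $V$ with the same Lipschitz constant, taking $\phi_j=0$ if there are none. $\square$

*Proof of part ii.* Put $\phi_{J+1}=0$. Since $S_0$ has constant range and $S_{J+1}$ is the identity, telescoping gives
$$\phi=\text{const}+\sum_{j=1}^JS_j(\phi_j-\phi_{j+1})+\sum_{j=0}^J(S_{j+1}-S_j)(\phi-\phi_{j+1}).$$
Expand each summand by the records of Section A.3, in the form $\sum_\omega M(\omega)z_\omega e_{a(\omega)}/w_{a(\omega)}$. We claim that this can be done with
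$$|z_\omega|\lesssim1,\qquad M(\{\omega:z_\omega\ne0\})\lesssim KW^2.\tag{18}$$
Every function $\psi$ being expanded at index $j$ has support of $\mu^j$-measure $\lesssim KW^2$. This follows from Lemma 13 and (6) if $j<J$, and from $\mu^J(V)\le1$ if $j=J$.

For the first sum, (18) now follows from (11) and Proposition 8.ii.

For the second sum, the symmetry of $Z_k$ lets us replace $\psi(u)-\psi(v)$ by $\psi(u)-\frac12\psi(v)-\frac12\psi(2u-v)$. Where $\kappa\ne0$, this second difference is $\lesssim s_k^2$ in absolute value. For $\phi$ this holds because its gradient is Lipschitz, and for $\phi_{j+1}$ it holds by (13). On the same set, (13) shows that the reflection $v\mapsto2u-v$ changes $M$ by at most a factor $4$. Proposition 8.ii again gives (18).

Pair the expansion with $X-Y$. The last inequality in (3), together with (18) and Proposition 8.ii, yields
$$W^2\lesssim\varepsilon KW^2+\varepsilon^{-1}\sum_{j=0}^JI_j+N^{-40}.$$
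Take $\varepsilon=K^{-1}(\log n)^{-C}$ with $C$ large, and recall that $W\ge1$. $\square$

### A.5 Proof of Theorem 4

Fix distinct grid clouds $X,Y$. Quantities without a superscript refer to $X$. By Proposition 8.ii–iii, Lemma 12.ii and (6), the labels $b$ of level $j+1$ satisfy
$$|\zeta_b(\omega)|\lesssim1,\qquad\sum_b\sum_{\omega:a(\omega)=a}r_b(\omega)\lesssim w_a,\qquad\sum_\omega r_b(\omega)\lesssim K^2w_b.\tag{19}$$
The first two bounds contain no power of $K$. Only these two will be iterated across levels.

**Step 1: the laws are stable.** Along $X_t$, Propositions 7 and 8 and Lemma 12 give
$$\mathfrak F(r)+\sum_{b,\omega}r_b(\omega)\dot\zeta_b(\omega)^2\lesssim\mathfrak F(M)+\sum_\omega M(\omega)\Big(\dot\kappa(\omega)^2\rho^{j+1}(x_\omega,x'_\omega)^2+\mathcal D^{j+1}_{x_\omega}+\mathcal D^{j+1}_{x'_\omega}\Big)\lesssim K\mathfrak F(c).$$
Likewise $\mathfrak F((w_b)_b)\lesssim K\mathfrak F(c)$. Since $c$ is affine in $t$, we have $\mathfrak F(c)\le2\eta^2/\min\{t,1-t\}$, whose square root has integral at most $C\eta$.

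Let $\Pi_b$ be the measure $r_b(\omega)\mathcal N(\zeta_b(\omega),1)$ on pairs $(\omega,\lambda)$. Integrating the speed (2) gives
$$\sum_bd_H(\Pi_b^X,\Pi_b^Y)^2+\sum_b\big(\sqrt{w_b^X}-\sqrt{w_b^Y}\big)^2\lesssim K\eta^2.\tag{20}$$
Writing $|\Pi'|$ for total mass, the triangle inequality gives
$$w\,d_H(\Pi/w,\Pi'/w')^2\le2d_H(\Pi,\Pi')^2+2\frac{|\Pi'|}{w'}(\sqrt w-\sqrt{w'})^2.$$
Thus (19) and (20) imply $\sum_bw_b^X\,d_H(\Pi_b^X/w_b^X,\Pi_b^Y/w_b^Y)^2\lesssim K^3\eta^2$.

Let $U_j=\sum_aw_a\,d_H(P_a^X,P_a^Y)^2$, summed over level $j$. The family $\mathcal N(1/c,1/c^2)$ has constant Fisher information in $\log c$. Also $c\min\{1,\log^2(c/c')\}\le C(\sqrt c-\sqrt{c'})^2$. Hence $U_0\le C\eta^2$.

At level $j+1$, the function $\vartheta_b$ is a fixed function of a Poisson process on triples $(\omega,\lambda,\vartheta)$, with intensity $w_b^{-1}\Pi_b(d\omega,d\lambda)P_{a(\omega)}(d\vartheta)$. Apply (1), changing first the laws $P_a$ and then $\Pi_b/w_b$. By (19),
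$$U_{j+1}\lesssim U_j+U_0+K^3\eta^2.$$
Iterating costs $(\log n)^{O(J)}=K^{O(1)}$. With (20) and Proposition 9.i, we conclude that
$$d_H(Q^X,Q^Y)^2\le K^{O(1)}W^2.\tag{21}$$

**Step 2: the random tests still measure distance.** Put $\tau_a=\langle\vartheta_a,X-Y\rangle$. With sums over level $j$, define
$$A_j=\sum_aw_a\mathbb EH(\tau_a),\qquad R_j=\sum_aw_a\mathbb E\min\{1,\tau_a^2\},\qquad B_j=\sum_aw_a\mathbb E\big[|\tau_a|\mathbf 1_{|\tau_a|>1}\big].$$
Then $\max\{R_j,B_j\}\le A_j\le R_j+2B_j$, and $A_0\le3I_0\lesssim\eta^2$.

Let $\epsilon_j=\sum_a|w_a\mathbb E\tau_a-\langle e_a,X-Y\rangle|$ be the total bias at level $j$, so that $\epsilon_0=0$. By construction,
$$w_b\mathbb E\tau_b=\sum_\omega r_b(\omega)\zeta_b(\omega)\mathbb E\tau_{a(\omega)}.$$
Apply Proposition 8.i to $\theta_b$, whose oscillation is $n^{O(1)}$ by Lemma 12.ii. There are $2\ell N^2$ labels at each positive level, so (19) gives $\epsilon_{j+1}\lesssim\epsilon_j+N^{-40}$. Hence $\epsilon_j\le N^{-30}$ for all $j$. Jensen's inequality and (3) now give
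$$I_j\le2A_j+4N^{-30}.\tag{22}$$

If $\tau$ is the sum of the points of a Poisson process on $\mathbb R$ with finite intensity $\Pi$, then
$$\mathbb EH(\tau-\mathbb E\tau)\le\int_{|t|\le1}t^2\,d\Pi+4\int_{|t|>1}|t|\,d\Pi\le4\int H\,d\Pi.$$
To see this, center the small and large points separately and use $H(a+b)\le a^2+2|b|$. Together with (3) and (19), this gives
$$A_{j+1}\lesssim I_{j+1}+N^{-30}+A_j+A_0.$$
By Proposition 9.i,
$$R_j\le A_j\le K^{O(1)}W^2.\tag{23}$$

**Step 3: truncation loses little.** For $b$ of level $j+1$, split $\tau_b=\tau'+\tau''$. Here $\tau'$ collects the draws with $|\tau_{a(\omega)}|\le1$, and $\tau''$ collects the rest. Then
$$|\tau_b|\mathbf 1_{|\tau_b|>1}\le\mathbf 1_{|\tau_b|>1}+\tau'^2+|\tau''|.$$
A Poisson sum has second moment at most $(1+|\Pi|)\int t^2\,d\Pi$. By (19), therefore,
$$B_{j+1}\lesssim R_{j+1}+K^2(R_j+R_0)+B_j+B_0.$$
The coefficient of $B_j$ is again polylogarithmic, so iteration gives
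$$\sum_{j=0}^JA_j\le K^{O(1)}\Big(\eta^2+\sum_{j=1}^JR_j\Big).$$
Combine this with (22), Proposition 9.ii and $W\ge1$ to obtain
$$W^2\le K^{O(1)}\Big(\eta^2+\sum_{j=1}^JR_j\Big).\tag{24}$$

**Step 4: the distortion.** For $f,f'\ge0$ and unit vectors $v,v'$,
$$\tfrac12f\|v-v'\|\le\|fv-f'v'\|\le f\|v-v'\|+|f-f'|.$$
The left inequality uses $|f-f'|\le\|fv-f'v'\|$. Moreover, $\|\Xi(s)-\Xi(t)\|^2$ is within constant factors of $\min\{1,(s-t)^2\}$. Applying these facts pointwise in (7) gives
$$\frac1C\Big(\eta^2+\sum_{j=1}^JR_j\Big)\le\|F(X)-F(Y)\|^2\le C\Big(\eta^2+\sum_{j=1}^JR_j+d_H(Q^X,Q^Y)^2\Big).$$
The theorem follows from (21), (23), (24) and Proposition 9.i. $\square$

### A.6 Proof of Theorem 3

Let $D=K^{O(1)}$ be the distortion in Theorem 4.

**Reducing the dimension.** Let $A$ be an $m\times d$ matrix with independent $\mathcal N(0,1/m)$ entries. Using an optimal matching for $X,Y$ gives $\mathbb EW(AX,AY)^2\le W(X,Y)^2$.

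For $v\ne0$, the chi-square lower tail gives $\mathbb P(|Av|<|v|/2)\le e^{-0.3m}$. A union bound over the $n^2$ vectors $x_i-y_j$ shows that $W(AX,AY)\ge W(X,Y)/2$ with probability at least $1/2$. So if $F$ embeds $\mathcal C_{n,m}$, the $L^2$-valued map $X\mapsto(F(AX))_A$ embeds $\mathcal C_{n,d}$ with at most $2\sqrt2$ times the distortion.

It now suffices to embed an arbitrary finite subset of $\mathcal C_{n,m}$ with distortion $O(D)$. Represent clouds by $n\times m$ matrices, with the Frobenius norm.

**One scale.** Fix $r>0$. Rescale Theorem 4 to the grid of mesh $r/n^3$, and normalize the embedding to be 1-Lipschitz. Extend it to all matrices by Kirszbraun's theorem, and average over row permutations. The result is an invariant 1-Lipschitz map $\Theta_r$. Rounding to the grid shows that, if all entries of $X,Y$ are at most $n^6r$ in absolute value, then
$$\|\Theta_r(X)-\Theta_r(Y)\|\ge W(X,Y)/D-r/n.\tag{25}$$

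**Separating scales.** Let $P_\tau$ be the proximal map of $\tau\sum_{i<j}|z_i-z_j|$ on $\mathbb R^n$, which is the convex clustering map of [14]. It commutes with permutations. If $z=P_\tau x$ and $b=x-z$, then $b_i=\tau\sum_{l\ne i}\sigma_{il}$, where $\sigma_{il}$ is a subgradient of $|\cdot|$ at $z_i-z_l$. Therefore
$$|b_i|\le n\tau,\qquad z_i>z_j\ \Longrightarrow\ b_i-b_j\ge2\tau.\tag{26}$$

Apply $P_\tau$ to matrices column by column. Let $\tau_k=n^{4k}$, with $k$ in a finite interval $[k_0,k_1]$. Put $X^{(k)}=X$ for $k<k_0$, and for $k_0\le k\le k_1$ define
$$X^{(k)}=P_{\tau_k}X^{(k-2)},\qquad\mathcal B_kX=X^{(k-2)}-X^{(k)}.$$
Telescoping (4) along each parity class gives $\sum_k\|\mathcal B_kX-\mathcal B_kY\|^2\le2\|X-Y\|^2$. Let $\operatorname{sort}$ sort each column separately. Then
$$F(X)=\operatorname{sort}(X)\ \oplus\ \bigoplus_k\Theta_{\tau_k/n^5}(\mathcal B_kX)$$
is invariant under row permutations and is $\sqrt3$-Lipschitz for $W$.

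**The lower bound.** Choose $[k_0,k_1]$ so that each nonzero distance $W=W(X,Y)$ in our finite set satisfies $\tau_k/n^5\le W<\tau_k/n$ for some $k$ in the interval. Fix such a pair and such a $k$. By (26),
$$\|X-X^{(k-2)}\|\le2n\sqrt{nm}\,\tau_{k-2}\le W/n,$$
and likewise for $Y$.

Order the rows of $Y$ to match $\mathcal B_kX$ and $\mathcal B_kY$ optimally. Since $\mathcal B_k$ is 1-Lipschitz and commutes with permutations, $\|\mathcal B_kX-\mathcal B_kY\|\le W<\tau_k$.

Let $z,z',b,b'$ be corresponding columns of $X^{(k)},Y^{(k)},\mathcal B_kX,\mathcal B_kY$. If $z_i>z_j$, then (26) gives $b_i-b_j\ge2\tau_k$, and so $b'_i>b'_j$. Applying (26) again gives $z'_i\ge z'_j$. Thus one permutation sorts both $z$ and $z'$, and $|z-z'|=|\operatorname{sort}z-\operatorname{sort}z'|$.

Each $P_\tau$ is 1-Lipschitz for the one-dimensional matching distance. Hence $\|X^{(k)}-Y^{(k)}\|\le\|\operatorname{sort}X-\operatorname{sort}Y\|$. With (25), we obtain
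$$\Big(1-\frac2n\Big)W\le W(\mathcal B_kX,\mathcal B_kY)+\|\operatorname{sort}X-\operatorname{sort}Y\|\le(D+1)\|F(X)-F(Y)\|+\frac{DW}n.$$
Since $D=o(n)$, the map $F$ has distortion $O(D)$. $\square$
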